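\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep,topsep=2pt}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\El}{{\mathcal{E}_l}}
\newcommand{\Ef}{{\mathcal{E}_f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RBSP}{\textsc{Robust Bilevel Selection Problem}}
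\newcommand{\RCBSP}{\textsc{Robust Continuous Bilevel Selection Problem}}
\newcommand{\RSCKP}{\textsc{Robust Shared Continuous Knapsack Problem}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Reducing the Leader to the Adversary in Robust Bilevel Selection and Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a robust bilevel optimization problem, a leader decides first, an adversary then picks the follower's objective function from an uncertainty set, and the follower finally responds optimally. Solving the adversary's problem means evaluating one decision of the leader. We ask how much harder it is to find a good decision. In convex robust optimization, evaluation is essentially all that is needed, but the reaction of a follower destroys convexity.

We answer this question for a leader and a follower who fill a common capacity from overlapping item sets, assuming nonnegative leader's costs. For divisible items of arbitrary sizes and for \emph{every} uncertainty set, a randomized algorithm finds a $(1+\varepsilon)$-approximate leader's solution in $(1/\varepsilon)^{O(1/\varepsilon^2)}$ times polynomially many steps and calls to the adversary. If the adversary's problem is only approximated, its factor carries over. We prove that this dependence on~$\varepsilon$ is optimal under Gap-ETH, up to the constant in the exponent, that the exact problem is strongly NP-hard, and that a second follower's constraint makes every approximation NP-hard. All of this already holds for discrete uncertainty.

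For indivisible items of unit size, i.e., for the \RBSP{}, Henke gave a reduction to the adversary's problem that loses a factor of~$2$. We show that this factor cannot be improved unless $\mathrm{P}=\mathrm{NP}$. We also prove her conjecture that the problem is NP-hard under interval uncertainty, even in the strong sense.
\end{abstract}

\section{Introduction} \label{sec_intro}

Many decisions are answered by somebody with different interests. \emph{Bilevel optimization} models this by two players: a \emph{leader} fixes her variables, and a \emph{follower} then solves an optimization problem of his own, whose outcome enters the leader's objective function.\footnote{As is customary, the leader is ``she'' and the follower is ``he''.} Such problems are NP-hard already if all variables are continuous and all functions are linear~\cite{Jer85}.

A leader will rarely know the follower's objective function exactly. In \emph{robust bilevel optimization}, she only knows an \emph{uncertainty set} that contains it, and an \emph{adversary} picks the scenario that is worst for her after she has decided. We refer to~\cite{BLS23} for a survey of this and other models of uncertainty. The complexity that is caused by the adversary has been investigated in~\cite{BHH21,BH22,Hen25a}; see also the thesis~\cite{Hen25b}. Recent work on neighboring questions includes a general complexity framework for bilevel problems~\cite{GOW26} and a study of two-stage robust selection~\cite{GHW26}, where both stages pursue the same objective.

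Two computational tasks arise in a robust bilevel problem. The \emph{adversary's problem} is to find a worst scenario for a given leader's solution, and the \emph{leader's problem} is to find a solution whose worst case is best. The former depends on the type of the uncertainty set. Ideally, the latter can be reduced to the former once and for all. For convex robust problems, such reductions are classical, since a worst scenario yields a cutting plane~\cite{GLS88,MB09}; see also~\cite{BHKM15}. In the bilevel setting, the leader's objective function is nonconvex even for a single scenario, and this argument breaks down.

Henke~\cite{Hen25a} studied such reductions for the \RBSP{}, in which the leader selects some items and the follower adds further ones until a prescribed number is reached. If the two players have disjoint item sets, she reduces the leader's problem to the adversary's problem without any loss. If they share items, she shows that the leader's problem is strongly NP-hard for discrete uncertainty, where the adversary's problem is easy. For this case, she presents a reduction, originating in work of Hartmann, that is valid for every uncertainty set and loses a factor of~$2$. She asks whether this factor can be improved, and she conjectures that the problem is also NP-hard for interval uncertainty. For the continuous variant, her algorithms require disjoint item sets and are tailored to three types of uncertainty sets. She conjectures that shared items make this variant significantly harder. To the best of our knowledge, these questions have remained open, and no approximation guarantee is known for the continuous problem with shared items.

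In this article, we determine the best possible loss of a reduction from the leader to the adversary, both for divisible and for indivisible items. In the divisible case, we allow arbitrary item sizes, so that the follower solves a continuous knapsack problem as in~\cite{BH22}.

\begin{itemize}
\item Our main result is that, for \emph{divisible items}, the loss is only $1+\varepsilon$. Any $\rho$-approximation for the adversary's problem yields a $(1+\varepsilon)\rho$-approximation for the leader's problem, with an overhead of $(1/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial (Theorem~\ref{thm_main}). Nothing is assumed about the uncertainty set. The algorithm is randomized. It can be made deterministic at the price of another logarithm in the exponent (Theorem~\ref{thm_det}), and a slower variant allows arbitrary linear constraints for the leader (Theorem~\ref{thm_polytope}).

\item This is \emph{best possible} in three respects. The exact problem is strongly NP-hard for unit sizes and discrete uncertainty, which confirms the conjecture on the continuous variant. The exponent $\varepsilon^{-2}\log(1/\varepsilon)$ of the running time is optimal under Gap-ETH (Theorem~\ref{thm_lower}). If the follower has one more constraint, no approximation is possible unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm_two}).

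\item For \emph{indivisible items}, the factor~$2$ is optimal unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm_binary}), and the problem is strongly NP-hard for interval uncertainty (Theorem~\ref{thm_interval}).
\end{itemize}

The main result rests on the observation that a scenario does not yield one valid inequality, but a disjunction of two. One of them concerns the sizes and has to hold exactly. The other one concerns the costs and tolerates small errors. We learn the cost side by a perceptron, which makes $O(1/\varepsilon^2)$ mistakes regardless of the number of items and scenarios. We cannot observe these mistakes. However, we arrange that every unsuccessful search for a solution produces a list of which an $\Omega(\varepsilon)$ fraction are mistakes, so that one of them can be guessed.

Several ingredients are known from other contexts. The mistake bound is due to Novikoff~\cite{Nov62}. Describing an unknown vector by a few corrections is the principle behind the weak regularity lemma~\cite{FK99} and the covering bounds of~\cite{Zha02}, and guessing such corrections is used for clustering in~\cite{BHI02}. The closest technique we know is the algorithm of Diakonikolas, Kane, and Manurangsi~\cite{DKM19} for learning halfspaces with a margin, which guesses an optimal vector in stages. Their lower bounds, like ours, encode $k$~choices by inner products of order $1/\sqrt{k}$. Our search for a solution is a relaxation method~\cite{MS54}. It treats upper bounds by a simple form of the knapsack cover inequalities~\cite{CFLP00}, combined with scaling as in~\cite{KY05}.

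The remaining sections proceed as follows. Section~\ref{sec_def} defines the problem and describes the leader's objective function. Section~\ref{sec_adv} deals with the adversary's problem, and Section~\ref{sec_leader} reduces the leader's problem to it. The matching lower bounds are proved in Section~\ref{sec_lower}. Indivisible items are treated in Section~\ref{sec_binary}, and Section~\ref{sec_concl} collects open questions.

\section{The Robust Bilevel Problem with Shared Items} \label{sec_def}

We first state the problem and its special cases in Section~\ref{sec_def_problem}. In Section~\ref{sec_def_structure}, we then express the follower's reaction in terms of fractional prefixes.

\subsection{Problem Definition} \label{sec_def_problem}

We are given finite sets $\El$ and $\Ef$ of leader's and follower's items, which may intersect. Let $\E=\El\cup\Ef$ and $n=|\E|\ge 1$. We are also given item sizes $a\colon\E\to\Q_{>0}$, a rational capacity $b\in[0,a(\E)]$, leader's costs $c\colon\E\to\Q_{\ge0}$, and a nonempty uncertainty set $\U\subseteq\R^\Ef$ of follower's costs. Vectors indexed by subsets of~$\E$ are extended by zeros. For $z\in\R^\E$ and $Q\subseteq\E$, we write $c(z)=\sum_{e}c(e)z_e$, $c(Q)=\sum_{e\in Q}c(e)$, and $z(Q)=\sum_{e\in Q}z_e$, and likewise for $a$ and~$d$. The incidence vector of~$Q$ is $\one_Q$. The \RSCKP{} is
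\begin{equation} \label{eq_problem} \tag{RSCKP}
\begin{aligned}
\min_{x\in[0,1]^\El}\ \max_{d\in\U}\ \ & c(x+y)\\
\text{s.t.}\ \ & y\in\argmin\bigl\{d(y') \bigm| y'\in\R_{\ge0}^\Ef,\ x+y'\le\one_\E,\ a(x+y')=b\bigr\}.
\end{aligned}
\end{equation}
A leader's solution~$x$ is \emph{feasible} if the follower has a feasible response. All our results hold both in the optimistic and in the pessimistic setting, i.e., if the follower breaks ties in favor of the leader or against her. We denote the optimal value by $\OPT$, and the encoding length of all data \emph{except}~$\U$ by~$|I|$.

If all sizes are~$1$ and $b$ is an integer, we obtain the \RCBSP{} of~\cite{Hen25a}, with arbitrary item sets. If, in addition, $x$ has to be binary, then the follower's response can be assumed to be binary as well, and we obtain the \RBSP{}. Nonnegative leader's costs are also assumed for the $2$-approximation in~\cite[Theorem~16]{Hen25a}.

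\subsection{Structure of the Leader's Objective Function} \label{sec_def_structure}

In scenario~$d$, the follower solves a continuous knapsack problem. He therefore takes what is left of his items in the order of nondecreasing ratios $d(e)/a(e)$ until the capacity is reached~\cite{Dan57}. Ties are broken by $c(e)/a(e)$ in the optimistic and by $-c(e)/a(e)$ in the pessimistic setting, and then by a fixed numbering. This order does not depend on~$x$. We append the items of $\El\setminus\Ef$ in a fixed order and call the result $e_1,\dots,e_n$ the \emph{greedy order} of~$d$.

The \emph{prefixes} of~$d$ are the vectors $\pi^d(t)\in[0,1]^\E$, for $t\in[0,n]$, given by
\[
\pi^d(t)_{e_i}=\min\{1,\max\{0,t-i+1\}\}.
\]
For a prefix~$p$, we define $x\oplus p$ by
\[
(x\oplus p)_e=x_e+(1-x_e)p_e=p_e+(1-p_e)x_e .
\]
This vector is nondecreasing in $x$ and in~$p$, and it is affine in~$x$ for fixed~$p$. We say that $p$ \emph{completes}~$x$ if $a(x\oplus p)\ge b$. The prefix $\pi^d(n)=\one_\E$ completes every~$x$. For all $x\in[0,1]^\El$, we can thus set
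\[
F_d(x)=c(x\oplus\pi^d(t)),\quad\text{where $t$ is minimal such that $\pi^d(t)$ completes $x$,}
\]
and $F(x)=\max_{d\in\U}F_d(x)$. The maximum exists because there are finitely many greedy orders. For feasible~$x$, the value $F(x)$ is the leader's objective value. The next lemma shows in particular that we do not have to care about feasibility.

\begin{lemma} \label{lem_basic}
Let $x\in[0,1]^\El$.
\begin{enumerate}[label=(\alph*)]
\item Let $p$ be a prefix of~$d$. If $p$ completes~$x$, then $F_d(x)\le c(x\oplus p)$. Otherwise, $c(x\oplus p)\le F_d(x)$. Moreover, $c(x)\le F_d(x)$.
\item If $x$ is infeasible, then $F_d(x)$ does not depend on~$d$, and a feasible~$x'$ with $F(x')\le F(x)$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) holds because $a(x\oplus\pi^d(t))$ and $c(x\oplus\pi^d(t))$ are nondecreasing in~$t$.

For~(b), there are two cases. If $a(x)>b$, then $F_d(x)=c(x)$, and we take $x'=(b/a(x))\,x$. Otherwise, $a(x\oplus\one_\Ef)<b$. Then the shortest prefix~$p$ that completes~$x$ contains all of~$\Ef$, so it is the same for all~$d$. Let $x'$ be the restriction of $x\oplus p$ to~$\El$. The only feasible response to~$x'$ is to take all that is left of~$\Ef$, which results in $x\oplus p$ again.
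\end{proof}

We will search for the value $\OPT$, and for this we need to know its range.

\begin{lemma} \label{lem_range}
The minimum $\OPT$ of $F$ is attained and is at most $c(\E)$. There is a fixed polynomial~$\kappa$ such that $\OPT=0$ or $\OPT\ge2^{-\kappa(|I|)}$. In the former case, $F(x^0)=0$ for the incidence vector~$x^0$ of $\{e\in\El\mid c(e)=0\}$.
\end{lemma}

\begin{proof}
Fix a greedy order. If $a(x)\ge b$, then $F_d(x)=c(x)$. On the polytope given by $a(x\oplus\pi^d(i-1))\le b\le a(x\oplus\pi^d(i))$, where $i\in\{1,\dots,n\}$, we have
\[
F_d(x)=c(x\oplus\pi^d(i-1))+\frac{c(e_i)}{a(e_i)}\bigl(b-a(x\oplus\pi^d(i-1))\bigr).
\]
These $n+1$ regions cover $[0,1]^\El$. Choosing one region for each greedy order turns the minimization of~$F$ into a linear program in at most $n+1$ variables, each of whose constraints has encoding length polynomial in~$|I|$. By Cramer's rule, its optimal value has polynomial encoding length, whatever the number of constraints. The value $\OPT$ is the least of finitely many such values.

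If $F(x^*)=0$, then $x^*\le x^0$, and each scenario has a prefix~$p$ with $c(p)=0$ that completes~$x^*$. This prefix also completes~$x^0$, and $c(x^0\oplus p)=0$.
\end{proof}

\section{The Adversary's Problem} \label{sec_adv}

For $\rho\ge1$, a \emph{$\rho$-adversary} is a procedure that, given a feasible rational~$x$, returns the greedy order of a scenario $d\in\U$ with $F(x)\le\rho F_d(x)$. This is the only access to~$\U$ that our algorithms have. By Lemma~\ref{lem_basic}(b), we may also call it for infeasible~$x$, because any scenario is a correct answer then.

Before turning to the leader, we note that good adversaries exist for the three types of uncertainty sets studied in~\cite{Hen25a}. A \emph{discrete} uncertainty set is an explicit list of scenarios. An \emph{interval} uncertainty set has the form $\prod_{e\in\Ef}[d^-(e),d^+(e)]$. A \emph{discrete uncorrelated} uncertainty set has the form $\prod_{e\in\Ef}\U_e$ with finite sets~$\U_e$. For the last type, the adversary's problem for a continuous knapsack follower is NP-hard~\cite{BH22}, which is one reason to allow $\rho>1$.

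\begin{theorem} \label{thm_adv}
For discrete and for interval uncertainty, there is a polynomial-time $1$-adversary. For discrete uncorrelated uncertainty and every $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)$-adversary whose running time is polynomial in the input size and in~$1/\varepsilon$.
\end{theorem}

\begin{proof}
A discrete uncertainty set can be enumerated.

For interval uncertainty, we use~\cite[Lemma~1 and Remark~2]{BH22}: if a follower maximizes positive item values, taken from given intervals, in a continuous knapsack problem, then values that minimize a given linear function of his solution can be found in polynomial time. We apply this to the items $e\in\Ef$ with $x_e<1$, the sizes $(1-x_e)a(e)$, the capacity $b-a(x)$, the follower's values $(1-x_e)(Ca(e)-d(e))$ for a sufficiently large constant~$C$, and the linear function with coefficients $-(1-x_e)c(e)$.

For discrete uncorrelated uncertainty, note that $F_d(x)$ is the largest value $c(x\oplus p)$ among the prefixes $p\le\one_\Ef$ of~$d$ with $a(x\oplus p)\le b$. As in~\cite[Section~6.2.3]{Hen25a}, we enumerate the last item~$e^*$ of~$p$ together with its value in~$\U_{e^*}$. Let $\E^-$ be the set of items that then precede~$e^*$ for all of their values, and let $\E^0$ be the set of items that precede it for some, but not all, of their values. It remains to maximize $c(x\oplus p)$ subject to $a(x\oplus p)\le b$, where $p=\one_{\E^-\cup S}+\tau\one_{\{e^*\}}$ with $S\subseteq\E^0$ and $\tau\in[0,1]$. If feasible, this is a knapsack problem with nonnegative profits and one divisible item. We cut the largest fraction of~$e^*$ that fits for $S=\emptyset$ into $\lceil1/\varepsilon'\rceil$ equal indivisible pieces, which loses at most an $\varepsilon'$ fraction of the optimal value. Then we apply the fully polynomial-time approximation scheme of~\cite{IK75}. A scenario~$d$ that realizes the best prefix found satisfies $F_d(x)\ge(1-\varepsilon')^2F(x)$. It suffices to take $\varepsilon'=\varepsilon/4$.
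\end{proof}

\section{The Robust Leader's Problem} \label{sec_leader}

In this section, we reduce the leader's problem to the adversary's problem. Section~\ref{sec_estimates} explains which information about an optimal solution would make the problem convex, and how to learn it from mistakes. Section~\ref{sec_scheme} shows how to provoke such mistakes and derives the approximation scheme. Two variants follow in Sections~\ref{sec_det} and~\ref{sec_polytope}.

Throughout, $\delta\in(0,\frac18]$ is such that $1/\delta$ is an integer, and $L=\{e\in\El\mid c(e)>0\}$. We assume $c(\E)>0$. We will later divide all costs by a guess of~$\OPT$, so in Lemmas~\ref{lem_target} to~\ref{lem_many} we assume that some $x^*\in[0,1]^\El$ with $F(x^*)\le1$ is fixed. Then $c(x^*)\le1$. The algorithms do not know~$x^*$.

\subsection{Estimating the Costs of an Optimal Solution} \label{sec_estimates}

By Lemma~\ref{lem_basic}(a), every prefix~$p$ of every scenario satisfies
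\begin{equation} \label{eq_disj}
a(x^*\oplus p)\ge b\qquad\text{or}\qquad c(x^*\oplus p)\le1 .
\end{equation}
Suppose that we knew the values $c(x^*\oplus p)$ up to an error of~$\delta$. In every scenario, we could then pick a prefix~$p$ for which this value is slightly larger than~$1$. By~\eqref{eq_disj}, this prefix completes~$x^*$. Hence, $x^*$ would satisfy the two linear inequalities $a(x\oplus p)\ge b$ and $c(x\oplus p)\le1+O(\delta)$, and any other solution~$x$ of them would be almost as good in this scenario.

To estimate these values, we equip $\R\times\R^L$ with the inner product
\[
\langle u,v\rangle=u_0v_0+\sum_{e\in L}c(e)u_ev_e
\]
and the associated norm $\|\cdot\|$. Let $u^*=(c(x^*),(x^*_e)_{e\in L})$ and $\varphi(p)=(1,(-p_e)_{e\in L})$. Then
\begin{equation} \label{eq_hilbert}
c(x^*\oplus p)=c(p)+\langle u^*,\varphi(p)\rangle,\quad
\langle u^*,\varphi(p)\rangle\ge0,\quad
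\|u^*\|^2\le2,\quad
\|\varphi(p)\|^2\le1+c(p).
\end{equation}
The weights $c(e)$ are what makes the two bounds on the norms independent of~$n$.

An \emph{estimate} is a vector $u$ in the box $[0,1]\times[0,1]^L$, which also contains~$u^*$. It predicts the value $c(x^*\oplus p)$ to be
\[
h_u(p)=c(p)+\max\{0,\langle u,\varphi(p)\rangle\}.
\]
We call~$p$ a \emph{mistake} of~$u$ if $|\langle u^*-u,\varphi(p)\rangle|\ge\delta$. If $p$ is not a mistake, then $|h_u(p)-c(x^*\oplus p)|<\delta$ by~\eqref{eq_hilbert}.

The function $t\mapsto h_u(\pi^d(t))$ starts at $u_0\le1$ and is continuous and nondecreasing, with slope at most $c(\E)$. Let $Z=\lceil c(\E)/\delta\rceil$. Let $t$ be the smallest multiple of $1/Z$ in $[0,n]$ with $h_u(\pi^d(t))\ge1+\delta$, or $t=n$ if there is none. We call $p(d,u)=\pi^d(t)$ the \emph{target prefix} of scenario~$d$. It can be computed by binary search.

\begin{lemma} \label{lem_target}
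Every target prefix $p=p(d,u)$ satisfies $c(p)\le1+2\delta$ and $\|\varphi(p)\|^2\le3$. If $p$ is not a mistake of~$u$, then $p$ completes~$x^*$ and $c(x^*\oplus p)\le1+3\delta$.
\end{lemma}

\begin{proof}
Increasing $t$ by $1/Z$ raises $h_u(\pi^d(t))$ by at most~$\delta$. Hence $c(p)\le h_u(p)\le1+2\delta$, and the bound on the norm follows from~\eqref{eq_hilbert}. Now let $p$ not be a mistake. Then $c(x^*\oplus p)<h_u(p)+\delta\le1+3\delta$. If $p=\one_\E$, it completes~$x^*$. Otherwise, $c(x^*\oplus p)>h_u(p)-\delta\ge1$, so $p$ completes~$x^*$ by~\eqref{eq_disj}.
\end{proof}

A mistake and its sign allow us to improve the estimate by a perceptron step. Let $\Pi$ denote the map that moves every coordinate to the nearest point of $[0,1]$.

\begin{lemma} \label{lem_update}
Let $p$ be a target prefix and $\sigma\in\{-1,1\}$ with $\sigma\langle u^*-u,\varphi(p)\rangle\ge\delta/2$. Then the estimate $u'=\Pi(u+\frac{\sigma\delta}{6}\varphi(p))$ satisfies $\|u^*-u'\|^2\le\|u^*-u\|^2-\delta^2/12$.
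\end{lemma}

\begin{proof}
The map $\Pi$ does not increase the distance to~$u^*$ in any coordinate. Therefore,
\[
\|u^*-u'\|^2\le\|u^*-u\|^2-2\cdot\frac{\delta}{6}\cdot\frac{\delta}{2}+\frac{\delta^2}{36}\cdot3=\|u^*-u\|^2-\frac{\delta^2}{12}.\qedhere
\]
\end{proof}

Starting from $u=0$, at most $24/\delta^2$ such steps are possible in a row, because $\|u^*\|^2\le2$.

\subsection{An Approximation Scheme} \label{sec_scheme}

For a fixed estimate~$u$, we now try to satisfy the two inequalities of Lemma~\ref{lem_target} for the scenarios that the adversary presents to us. If this fails, one of their target prefixes should be a mistake. For a fast algorithm, we need more, namely that many of them are mistakes. We achieve this by rewriting the inequalities so that the current point violates them by at least~$\delta$, while $x^*$ violates them by at most~$1$, even in the case of a mistake.

We work with vectors $w\in\Q_{\ge0}^L$, which describe how much the leader spends on each item. The vector corresponding to~$x^*$ is given by $w^*_e=c(e)x^*_e$. Conversely, we associate with~$w$ the slightly enlarged solution $x(w)\in[0,1]^\El$ defined by
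\begin{equation} \label{eq_xw}
x(w)_e=\min\Bigl\{1,\frac{(1+2\delta)w_e+\delta/n}{c(e)}\Bigr\}\ \text{ for } e\in L,\qquad x(w)_e=1\ \text{ for } e\in\El\setminus L.
\end{equation}
For the vectors~$w$, we use the standard inner product and the usual norms $\|\cdot\|_1$ and $\|\cdot\|_2$.

\begin{lemma} \label{lem_cut}
Let $w\in\Q_{\ge0}^L$, $x=x(w)$, and $d\in\U$ with $F_d(x)>1+8\delta$. Let $p=p(d,u)$. In polynomial time, and without knowing~$x^*$, one can compute $g\in\Q^L$ and $\beta\in\Q$ such that
\begin{enumerate}[label=(\roman*)]
\item $\|g\|_2\le n/\delta$ and $g^\top w\le\beta-\delta$,
\item $g^\top w^*\ge\beta-1$, and
\item $g^\top w^*\ge\beta$ if $p$ is not a mistake of~$u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1: $p$ completes~$x$.} Set $g_e=-(1-p_e)$ for $e\in L$ and $\beta=c(p)-1-3\delta$. Clearly, $\|g\|_2\le n/\delta$. If we had $g^\top w>\beta-\delta$, i.e., $c(p)-g^\top w<1+4\delta$, then Lemma~\ref{lem_basic}(a) and~\eqref{eq_xw} would give
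\[
F_d(x)\le c(x\oplus p)\le c(p)-(1+2\delta)g^\top w+\delta\le(1+2\delta)(1+4\delta)+\delta\le1+8\delta,
\]
a contradiction. This proves~(i). Next, $g^\top w^*-\beta=1+3\delta-c(x^*\oplus p)$. Thus, (iii) follows from Lemma~\ref{lem_target}, and (ii) follows from $c(x^*\oplus p)\le c(p)+c(x^*)\le2+2\delta$.

\emph{Case 2: $p$ does not complete~$x$.} Let $J=\{e\in\El\mid x_e<1\}$, which is a subset of~$L$, and let
\[
R=b-a(p)-\sum_{e\in\El\setminus J}a(e)(1-p_e).
\]
The inequality $a(x\oplus p)<b$ reads $\sum_{e\in J}a(e)(1-p_e)x_e<R$. In particular, $R>0$. Set $\beta=1$ and
\[
g_e=\frac{a(e)(1-p_e)}{c(e)R}\ \text{ for } e\in J,\qquad g_e=0\ \text{ for } e\in L\setminus J.
\]
For $e\in J$, we have $c(e)x_e=(1+2\delta)w_e+\delta/n$. Hence, the above inequality becomes
\[
(1+2\delta)\,g^\top w+\frac{\delta}{n}\|g\|_1<1 .
\]
Both summands are nonnegative, so $\|g\|_2\le\|g\|_1<n/\delta$ and $g^\top w<1/(1+2\delta)\le1-\delta$. This is~(i). Claim~(ii) holds because $g$ and $w^*$ are nonnegative. If $p$ is not a mistake, then $a(x^*\oplus p)\ge b$ by Lemma~\ref{lem_target}. Using $x^*_e\le1$ for $e\in\El\setminus J$, we get $\sum_{e\in J}a(e)(1-p_e)x^*_e\ge R$, which is~(iii).
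\end{proof}

Algorithm~\ref{alg_main} consists of $K$ \emph{phases}. In each phase, it keeps the estimate fixed and makes $N$ small steps in the directions~$g$. If it does not meet a good solution, it treats a random one of the $N$ target prefixes as a mistake.

\begin{algorithm}
\caption{Algorithm for the leader's problem with target value~$1$}
\label{alg_main}
\Input{$\El$, $\Ef$, $a$, $b$, $c$, a $\rho$-adversary, $\delta\in(0,\frac18]$ with integer $1/\delta$}
\Output{some $x\in[0,1]^\El$ with $F(x)\le(1+8\delta)\rho$, or ``failure''}
$K:=24/\delta^2+1$, \ $N:=2n^2/\delta^4$, \ $\eta:=\delta^3/n^2$, \ $u:=0$\;
\For{$k=1,\dots,K$}{
  $w:=0$\;
  \For{$j=1,\dots,N$}{
    $x:=x(w)$, \ $d:=$ the scenario returned by the adversary for $x$\;
    \lIf{$F_d(x)\le1+8\delta$}{\Return{$x$}}
    $p^{(j)}:=p(d,u)$\;
    compute $g$ as in Lemma~\ref{lem_cut}\;
    $w:=\max\{0,w+\eta g\}$ (coordinatewise)\;
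  }
  draw $j\in\{1,\dots,N\}$ and $\sigma\in\{-1,1\}$ independently and uniformly at random \label{line_draw}\;
  $u:=\Pi(u+\frac{\sigma\delta}{6}\varphi(p^{(j)}))$\;
}
\Return{``failure''}
\end{algorithm}

\begin{lemma} \label{lem_many}
If a phase of Algorithm~\ref{alg_main} does not return a solution, then $p^{(j)}$ is a mistake of the current estimate for at least $\delta N/4$ indices~$j$.
\end{lemma}

\begin{proof}
Let $\mu_j=1$ if $p^{(j)}$ is a mistake and $\mu_j=0$ otherwise. Let $w$ and $w'$ be the vectors before and after iteration~$j$. By Lemma~\ref{lem_cut}, we have $g^\top(w-w^*)\le\mu_j-\delta$ and $\eta\|g\|_2^2\le\delta$. Since $w^*\ge0$,
\[
\|w'-w^*\|_2^2\le\|w+\eta g-w^*\|_2^2\le\|w-w^*\|_2^2+2\eta(\mu_j-\delta)+\eta\delta .
\]
At the beginning of the phase, the squared distance is $\|w^*\|_2^2\le c(x^*)^2\le1$. Summing over all iterations gives $0\le1-N\eta\delta+2\eta\sum_j\mu_j$. As $N\eta\delta=2$, we obtain $\sum_j\mu_j\ge1/(2\eta)=\delta N/4$.
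\end{proof}

We can now prove our main result. Here and in the following, a call to the adversary counts as one step.

\begin{theorem} \label{thm_main}
Consider the \RSCKP{} with an arbitrary uncertainty set, and suppose that a $\rho$-adversary is given. For every $\varepsilon\in(0,\frac12]$, a randomized algorithm computes, in time
\[
2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,|I|^{O(1)},
\]
a feasible leader's solution~$x$ that satisfies $F(x)\le(1+\varepsilon)\rho\,\OPT$ with probability at least~$\frac12$. The adversary is only called for solutions whose encoding length is polynomial in $|I|$ and~$1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $\delta=1/\lceil10/\varepsilon\rceil$. We first analyze Algorithm~\ref{alg_main}. Any solution that it returns satisfies $F(x)\le\rho F_d(x)\le(1+8\delta)\rho$, whatever the value of~$\OPT$.

Suppose that $\OPT\le1$, and fix an optimal~$x^*$. Call a phase \emph{good} if it returns a solution or if its random choice satisfies $\sigma\langle u^*-u,\varphi(p^{(j)})\rangle\ge\delta$. By Lemma~\ref{lem_many}, a phase is good with probability at least $\delta/8$, conditioned on any outcome of the earlier phases. Hence, with probability at least $(\delta/8)^K$, all executed phases are good. In this event, a solution is returned. Indeed, otherwise Lemma~\ref{lem_update} would apply $K$ times and decrease $\|u^*-u\|^2$, which is at most~$2$ initially, by $K\delta^2/12>2$. Among $(8/\delta)^K$ independent runs, at least one thus succeeds with probability at least $1-\exp(-1)>\frac12$.

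The overall algorithm first calls the adversary for the solution~$x^0$ of Lemma~\ref{lem_range}. If $F_d(x^0)=0$, then $F(x^0)=0$, and it takes~$x^0$. Otherwise, $2^{-\kappa(|I|)}\le\OPT\le c(\E)$. It then goes through the values $T=2^{-\kappa(|I|)}(1+\delta)^i$ for $i=0,1,\dots$, up to the first one that is at least $c(\E)$. For each~$T$, it performs $(8/\delta)^K$ runs of Algorithm~\ref{alg_main} with the costs $c/T$. It takes the first solution found, or~$x^0$ if there is none, and makes it feasible by Lemma~\ref{lem_basic}(b). With probability at least~$\frac12$, a solution is found for some $T\le(1+\delta)\OPT$, and then
\[
F(x)\le(1+8\delta)(1+\delta)\rho\,\OPT\le(1+10\delta)\rho\,\OPT\le(1+\varepsilon)\rho\,\OPT .
\]

The number of values~$T$ and their encoding lengths are polynomial in $|I|$ and $1/\delta$. The entries of target prefixes are multiples of $1/Z$, and those of~$u$ are multiples of $\delta/(6Z)$. Each vector~$g$ is determined by a target prefix and possibly a set~$J$, so it has polynomial encoding length. As $w$ arises from at most~$N$ such vectors, the same holds for $w$ and~$x(w)$. Hence, each run takes time polynomial in $|I|$ and $1/\delta$. Finally, $(8/\delta)^K=2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.
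\end{proof}

Together with Theorem~\ref{thm_adv}, we obtain the following.

\begin{corollary} \label{cor_types}
For discrete, interval, and discrete uncorrelated uncertainty, the \RSCKP{} has a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input size. In particular, this holds for the \RCBSP{} with arbitrary item sets.
\end{corollary}

\begin{remark}
The sizes and the capacity enter Lemma~\ref{lem_cut} only for the current scenario, and they do not enter the estimates at all. They may therefore be uncertain as well. More precisely, let $\El\subseteq\Ef$, let the follower's costs be positive, and replace the capacity constraint by $a(x+y')\ge b$. Let a scenario be a triple $(d,a,b)$ with $b\le a(\E)$, where $a$ and $b$ have encoding length at most~$|I|$. Then every~$x$ is feasible, the leader's costs in a scenario are given by the formula for $F_d(x)$, and the proof of Theorem~\ref{thm_main} is unchanged.
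\end{remark}

\subsection{A Deterministic Algorithm} \label{sec_det}

Trying all $2N$ choices in Line~\ref{line_draw} would put $1/\varepsilon^2$ into the exponent of~$n$. Instead, we shorten the list of target prefixes, while approximately preserving a high moment of the errors.

\begin{lemma} \label{lem_sparse}
Let $r=\lceil\log_2(8/\delta)\rceil$ and $q=(8\cdot6^r/\delta^{2r+1})^2$. Given rational vectors $\varphi_1,\dots,\varphi_N$ with $\|\varphi_j\|^2\le3$, one can compute indices $j_1,\dots,j_q$ with the following property, in time polynomial in the input size and in~$q$. If $\|v\|^2\le2$ and $|\langle v,\varphi_j\rangle|\ge\delta$ for at least $\delta N/4$ indices~$j$, then $|\langle v,\varphi_{j_i}\rangle|\ge\delta/2$ for some~$i$.
\end{lemma}

\begin{proof}
Consider the tensor powers $\Psi_j=\varphi_j^{\otimes2r}$, which satisfy $\|\Psi_j\|^2\le9^r$, and let $\Psi$ be their mean. For any tensor~$S$, the mean of $\|S+\Psi_j-\Psi\|^2$ over all~$j$ is at most $\|S\|^2+9^r$. Choosing a minimizing index $q$ times in a row, starting from $S=0$, we thus get
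\[
\Bigl\|\frac1q\sum_{i=1}^q\Psi_{j_i}-\Psi\Bigr\|\le\frac{3^r}{\sqrt q}.
\]
All squared norms needed for this can be computed from the numbers $\langle\Psi_j,\Psi_{j'}\rangle=\langle\varphi_j,\varphi_{j'}\rangle^{2r}$. Taking the inner product with $v^{\otimes2r}$, whose norm is at most~$2^r$, yields
\[
\frac1q\sum_{i=1}^q\langle v,\varphi_{j_i}\rangle^{2r}\ge\frac{\delta^{2r+1}}{4}-\frac{6^r}{\sqrt q}=\frac{\delta^{2r+1}}{8}\ge\Bigl(\frac\delta2\Bigr)^{2r}.\qedhere
\]
\end{proof}

\begin{theorem} \label{thm_det}
In the setting of Theorem~\ref{thm_main}, a feasible~$x$ with $F(x)\le(1+\varepsilon)\rho\,\OPT$ can be computed deterministically in time $2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
In Line~\ref{line_draw}, apply Lemma~\ref{lem_sparse} to the vectors $\varphi(p^{(j)})$, and branch over the $q$ indices and both signs. Suppose that $\OPT\le1$. Whenever $\|u^*-u\|^2\le2$ and the phase returns no solution, Lemmas~\ref{lem_many} and~\ref{lem_sparse}, with $v=u^*-u$, show that Lemma~\ref{lem_update} applies to one of the branches. This cannot happen $K$ times in a row, so some node of the search tree returns a solution. The tree has $O((2q)^K)$ nodes, and $\log q=O(\log^2(1/\delta))$. The search for~$T$ is as before.
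\end{proof}

\subsection{Additional Leader's Constraints} \label{sec_polytope}

If the leader has further constraints, we cannot enlarge her solution as in~\eqref{eq_xw}. The results of Section~\ref{sec_estimates} still lead to a polynomial-time algorithm for every fixed~$\varepsilon$. We use the following standard consequence of the ellipsoid method~\cite[Sections~6.4 and~6.5]{GLS88}. Given $n$ and~$\nu$, an algorithm proposes rational points in~$\R^n$, one after the other, in total time polynomial in $n$ and~$\nu$. If each point is answered by a linear inequality of encoding length at most~$\nu$ that it violates, then these inequalities have no common solution.

\begin{theorem} \label{thm_polytope}
Suppose that the leader is restricted to a nonempty polytope $\mathcal X$ of feasible solutions, given by rational inequalities that are counted in~$|I|$. Given a $\rho$-adversary and $\varepsilon\in(0,\frac12]$, some $x\in\mathcal X$ with $F(x)\le(1+\varepsilon)\rho\min_{x'\in\mathcal X}F(x')$ can be computed deterministically in time $(|I|/\varepsilon)^{O(1/\varepsilon^2)}$.
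\end{theorem}

\begin{proof}
Adding the inequalities of~$\mathcal X$ to the linear programs in the proof of Lemma~\ref{lem_range} shows that a minimizer $x^*\in\mathcal X$ exists, and that $F(x^*)$ is zero or lies in the range stated there.

First, let $F(x^*)>0$. We choose $\delta$ and search for~$T$ as before, so assume $F(x^*)\le1$. A phase now consists of one run of the ellipsoid method. A proposed point $x\notin\mathcal X$ is answered by an inequality of~$\mathcal X$. For $x\in\mathcal X$, we call the adversary, obtain~$d$, and check the inequalities $a(x\oplus p)\ge b$ and $c(x\oplus p)\le1+3\delta$ for $p=p(d,u)$. If both hold, then $F(x)\le(1+3\delta)\rho$ by Lemma~\ref{lem_basic}(a), and we return~$x$. Otherwise, we answer with a violated one. If the phase returns nothing, then $x^*$ violates one of the answers. By Lemma~\ref{lem_target}, one of the polynomially many target prefixes is then a mistake. We branch over these prefixes and both signs. By Lemma~\ref{lem_update}, a solution is found within depth~$K$.

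To cover the case $F(x^*)=0$, we begin with one additional phase. It uses the inequalities $a(x\oplus p)\ge b$ and $c(x\oplus p)\le0$, where $p$ is the longest prefix of~$d$ with $c(p)=0$. If $F(x^*)=0$, then $x^*$ satisfies all of them, so this phase returns some $x\in\mathcal X$ with $F(x)=0$.
\end{proof}

\section{Lower Bounds} \label{sec_lower}

We now show the limits of Theorem~\ref{thm_main}. All results in this section concern discrete uncertainty, so they also apply to algorithms that may call an exact adversary. Section~\ref{sec_tests} provides a gadget. Section~\ref{sec_time} deals with the running time, and Section~\ref{sec_two} with more general followers.

\subsection{Scenarios as Tests} \label{sec_tests}

A \emph{test} is a pair $(Q,\psi)$ of a set $Q\subseteq\El$ and a nonincreasing function $\psi\colon[0,|Q|]\to\R_{\ge0}$ that interpolates linearly between rational values at the integers. We will mostly use constants and multiples of the functions
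\[
\psi_\beta(s)=\min\{1,\max\{0,\beta-s\}\},\qquad\beta\in\mathbb Z,
\]
which equal $1$ for $s\le\beta-1$ and $0$ for $s\ge\beta$. The following construction extends the scenarios in the proof of~\cite[Theorem~15]{Hen25a}.

\begin{lemma} \label{lem_tests}
Given a set~$\El$, costs $c\colon\El\to\Q_{\ge0}$, and a nonempty list of tests, one can construct in polynomial time an instance with unit sizes, an integer capacity, and discrete uncertainty in which every $x\in[0,1]^\El$ is feasible and
\[
F(x)=\max_{(Q,\psi)}\Bigl(c(\El\setminus Q)+\sum_{e\in Q}c(e)x_e+\psi(x(Q))\Bigr).
\]
\end{lemma}

\begin{proof}
Let $b=|\El|+1$. For each test, add new items $f_0,\dots,f_{|Q|}$ with $c(f_0)=\psi(|Q|)$ and $c(f_i)=\psi(|Q|-i)-\psi(|Q|-i+1)$ for $i\ge1$. Let $\Ef$ consist of all items. The scenario of the test assigns the follower's costs $1,2,3,\dots$ first to the items of $\El\setminus Q$, then to $f_0,\dots,f_{|Q|}$ in this order, and then to all other items. In this scenario, the follower fills up $\El\setminus Q$, takes~$f_0$, and then takes $|Q|-x(Q)$ units of $f_1,\dots,f_{|Q|}$. The costs of the new items that he takes telescope to $\psi(x(Q))$.
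\end{proof}

\subsection{NP-Hardness and Optimality of the Running Time} \label{sec_time}

We reduce from the problem of finding an independent set of size~$k$. If every vertex were represented by its own items, each choice would only affect a $1/k$ fraction of the costs. To reach $1/\sqrt k$, we represent the vertices by pseudorandom halves of one common item set.

\begin{lemma} \label{lem_reduction}
Given a graph $G=(V,E)$ with $M\ge2$ vertices and $k\in\{1,\dots,M\}$, one can construct in polynomial time an instance of the \RCBSP{} with discrete uncertainty such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $G$ has an independent set of size~$k$, then $\OPT\le3$.
\item If $\Delta\ge1$ and all independent sets of~$G$ have size at most $k-\Delta$, then
\[
\OPT>3+\min\Bigl\{\frac{1}{64\sqrt k},\frac{\Delta}{4M}\Bigr\}.
\]
\end{enumerate}
All leader's costs are at most~$6$ and have a common denominator that is polynomially bounded in~$M$.
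\end{lemma}

\begin{proof}
Let $\theta=1/(2\lceil\sqrt k\rceil)$, so that $1/(4\sqrt k)\le\theta\le1/(2\sqrt k)$. In polynomial time, one can construct a finite set~$\Omega$ and functions $\chi_v\colon\Omega\to\{-1,1\}$, for $v\in V$, that have mean zero and are $4$-wise independent under the uniform distribution on~$\Omega$~\cite{ABI86}. By adding a copy of~$\Omega$ with all signs reversed, we may assume that there is an involution $\omega\mapsto\overline\omega$ with $\chi_v(\overline\omega)=-\chi_v(\omega)$ for all~$v$. By taking further copies, we may assume $|\Omega|\ge32/\theta$. Let $H_v=\{\omega\mid\chi_v(\omega)=1\}$.

The set~$\El$ consists of~$\Omega$, whose items have cost $1/|\Omega|$, and of disjoint blocks~$B_v$, for $v\in V$. Each block has $W=2M(|\Omega|+1)$ items of cost $1/(MW)$. Thus, $c(\El)=2$. We use the following tests:
\begin{itemize}
\item for every vertex~$v$, the test $(H_v\cup B_v,\frac{3+\theta}{4}\psi_W)$;
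\item for every edge $\{v,v'\}$, the tests $(H_v\cap H_{v'},2\psi_{\beta})$ and $(H_v\cup H_{v'},2\psi_{\beta'})$, where $\beta=\lfloor\frac{1-\theta}{8}|\Omega|\rfloor$ and $\beta'=\lfloor\frac{3-\theta}{8}|\Omega|\rfloor$;
\item the \emph{budget test}, with the set $\bigcup_vB_v$ and the constant function $k/M$.
\end{itemize}
Call $\sum_{e\in Q}c(e)x_e+\psi(x(Q))$ the \emph{value} of the test $(Q,\psi)$. Before applying Lemma~\ref{lem_tests}, we add the constant $c(Q)$ to the function of each test. Then $F(x)$ equals $2$ plus the largest value of a test. The claim about the costs is clear from the construction.

(a) Let $S$ be an independent set of size~$k$. Put $\theta_v=\theta$ for $v\in S$ and $\theta_v=0$ otherwise. We first show that some $\xi\colon\Omega\to[-1,1]$ satisfies $\Ex[\xi\chi_v]=\theta_v$ for all~$v$. The vectors $(\Ex[\xi\chi_v])_{v\in V}$ of all such functions form a compact convex set~$C$. For $z\in\R^V$ and $Y=\sum_vz_v\chi_v$, the maximum of the linear function with coefficients~$z$ over~$C$ is $\Ex|Y|$. We bound it by the fourth moment method~\cite{Ber97}. By $4$-wise independence, $\Ex[Y^2]=\|z\|_2^2$ and $\Ex[Y^4]\le3\|z\|_2^4$. H\"older's inequality $\Ex[Y^2]\le(\Ex|Y|)^{2/3}(\Ex[Y^4])^{1/3}$ then gives $\Ex|Y|\ge\|z\|_2/\sqrt3$. Hence, $C$ contains the ball of radius $1/\sqrt3$ around the origin. In particular, it contains $(\theta_v)_{v\in V}$, whose norm is $\theta\sqrt k\le\frac12$.

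Replacing $\xi(\omega)$ by $(\xi(\omega)-\xi(\overline\omega))/2$ preserves these properties and ensures $\Ex[\xi]=\Ex[\xi\chi_v\chi_{v'}]=0$. Define $x_\omega=(1-\xi(\omega))/2$ on~$\Omega$. On~$B_v$, let $x$ be~$0$ if $v\in S$ and~$1$ otherwise. Since $\one_{H_v}=(1+\chi_v)/2$, we obtain, for $v\ne v'$,
\[
\frac{x(H_v)}{|\Omega|}=\frac{1-\theta_v}{4},\qquad
\frac{x(H_v\cap H_{v'})}{|\Omega|}=\frac{1-\theta_v-\theta_{v'}}{8},\qquad
\frac{x(H_v\cup H_{v'})}{|\Omega|}=\frac{3-\theta_v-\theta_{v'}}{8}.
\]
The test of a vertex in~$S$ has value at most $\frac{1-\theta}{4}+\frac{3+\theta}{4}=1$. The test of any other vertex has value $\frac14+\frac1M\le1$. For an edge, we have $\theta_v+\theta_{v'}\le\theta$, so $\psi_\beta$ and $\psi_{\beta'}$ vanish, and both tests have value at most $c(\Omega)=1$. The budget test has value $\frac{M-k}{M}+\frac kM=1$. Hence, $F(x)\le3$.

(b) Let $\tau$ be the minimum in the statement, and note that $\tau\le\theta/16$. Suppose that all tests have value at most $1+\tau$ for some~$x$. Let $S=\{v\mid x(H_v\cup B_v)\le W-1\}$. For $v\in S$, the vertex test yields
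\[
\frac{x(H_v)}{|\Omega|}\le\frac{1-\theta}{4}+\tau\le\frac14-\frac{3\theta}{16}.
\]
For an edge $\{v,v'\}$, both tests have value less than~$2$, so $x(H_v\cap H_{v'})>\beta-1$ and $x(H_v\cup H_{v'})>\beta'-1$. Adding these inequalities gives
\[
\frac{x(H_v)+x(H_{v'})}{|\Omega|}>\frac12-\frac\theta4-\frac{4}{|\Omega|}\ge\frac12-\frac{3\theta}{8}.
\]
Therefore, $S$ is independent, and $|S|\le k-\Delta$. For $v\notin S$, we have $x(B_v)>W-1-|\Omega|=(1-\frac1{2M})W$. The value of the budget test is thus at least
\[
\frac{M-|S|}{M}\Bigl(1-\frac{1}{2M}\Bigr)+\frac kM\ge1+\frac\Delta M-\frac{1}{2M}\ge1+\frac{\Delta}{2M}>1+\tau,
\]
a contradiction.
\end{proof}

The \emph{Gap Exponential Time Hypothesis} (Gap-ETH)~\cite{Din16,MR17}, in its usual randomized form, states the following for some constant $\gamma\in(0,1)$. No bounded-error algorithm distinguishes, in time $2^{o(m)}$, satisfiable 3-CNF formulas with $m$ clauses from those for which every assignment violates at least $\gamma m$ clauses.

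\begin{theorem} \label{thm_lower}
The \RCBSP{} with arbitrary item sets and discrete uncertainty is strongly NP-hard. Under Gap-ETH, no algorithm computes a $(1+\varepsilon)$-approximate solution with probability at least~$\frac12$ in time $2^{o(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_reduction} with $\Delta=1$, we have $\OPT\le3$ if and only if $G$ has an independent set of size~$k$. After scaling, all numbers are polynomially bounded integers. This proves strong NP-hardness.

For the second claim, we use the graph construction of~\cite{FGLSS96}. Consider a 3-CNF formula with a sufficiently large number~$m$ of clauses. Split the clauses into $k=\lceil m/s\rceil$ groups of at most $s=\lfloor\frac{1}{10}\log_2m\rfloor$ clauses. The graph~$G$ has a vertex for each group and each assignment to its variables that satisfies all of its clauses. If some group has no vertex, the formula is unsatisfiable. Otherwise, $k\le M\le8^sk\le m^{0.3}k\le k^{3/2}$. Two vertices are adjacent if their assignments disagree on some variable. In particular, the vertices of one group form a clique.

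A satisfying assignment yields an independent set of size~$k$. Conversely, an independent set of size~$k'$ yields an assignment that violates at most $(k-k')s$ clauses. If every assignment violates at least $\gamma m$ clauses, we can therefore apply Lemma~\ref{lem_reduction}(b) with $\Delta=\gamma m/s\ge\gamma k/2\ge1$. As $\Delta/(4M)\ge\gamma/(8\sqrt k)$, we get $\OPT>3+\gamma/(64\sqrt k)$.

Let $\varepsilon=1/\lceil200\sqrt k/\gamma\rceil$. The two cases can then be distinguished by computing a $(1+\varepsilon)$-approximate solution and evaluating it. The error is one-sided and can be reduced by repetition. Since $\varepsilon^{-2}\log(1/\varepsilon)=O(k\log k)=O(m)$, an algorithm as in the statement would do this in time $2^{o(m)}$.
\end{proof}

\subsection{A Second Follower's Constraint} \label{sec_two}

The disjunction~\eqref{eq_disj} relies on the follower taking less of every item when the leader takes more. With two constraints, this monotonicity is lost, and so is approximability.

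\begin{theorem} \label{thm_two}
Extend~\eqref{eq_problem} by one follower's constraint $y'(\mathcal R)=1$, for a given set $\mathcal R\subseteq\Ef\setminus\El$. For discrete uncertainty, it is then NP-hard to decide whether $\OPT=0$. Hence, no approximation factor can be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
We reduce from \textsc{One-in-Three 3SAT} without negated literals~\cite[LO4]{GJ79}. For each variable~$v$, there are two leader's items $e_v,e'_v$ of size~$1$ and cost~$0$. The set~$\mathcal R$ consists of items $f_i,f'_i$, for $i\in\{0,1,2,3\}$, of size $i+1$ and with $c(f_i)=0$ and $c(f'_i)=1$. Let $\Ef=\El\cup\mathcal R$ and $b=|\El|+1$. The two constraints then say that $y(\mathcal R)=1$ and that $\sum_ii\,(y_{f_i}+y_{f'_i})$ equals the amount $s=|\El|-(x+y)(\El)$ of leader's items that nobody takes. Every~$x$ is feasible.

For $Q\subseteq\El$ with $|Q|\le3$ and $A\subseteq\{0,1,2,3\}$, we define a scenario. The follower's costs are $0$ on $\El\setminus Q$ and $6$ on~$Q$. For $i\in A$, let $d(f_i)=i^2$ and $d(f'_i)=i^2+1$. For $i\notin A$, swap these two values. By the strict convexity of~$i^2$, the cheapest way to realize a given $s\in[0,3]$ uses exactly the cheaper items with indices $\lfloor s\rfloor$ and $\lceil s\rceil$. Its cost is piecewise linear in~$s$, with slopes $1$, $3$, and~$5$. These lie strictly between $0$ and~$6$. Hence, the follower fills up $\El\setminus Q$ and takes nothing from~$Q$, so that $s=|Q|-x(Q)$. The leader's costs are zero if and only if $\lfloor s\rfloor,\lceil s\rceil\in A$.

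For each variable~$v$, we use $Q=\{e_v,e'_v\}$ and $A=\{0,2\}$. Then the costs are zero if and only if $x_{e_v}=x_{e'_v}\in\{0,1\}$. For each clause, we use the set~$Q$ of its three items~$e_v$ and $A=\{2\}$. Then the costs are zero if and only if $x(Q)=1$.
\end{proof}

\section{The Problem Variant with Binary Variables} \label{sec_binary}

We finally turn to the \RBSP{}, and identify a leader's solution with a set $X\subseteq\El$. Section~\ref{sec_bin_discrete} shows that divisibility is essential for Theorem~\ref{thm_main}. Section~\ref{sec_bin_interval} settles the complexity for interval uncertainty.

\subsection{Discrete Uncertainty} \label{sec_bin_discrete}

The NP-hardness proof in~\cite[Theorem~15]{Hen25a} starts from vertex covers in graphs. A tight bound results from applying its idea to hypergraphs. We use the following theorem of Dinur, Guruswami, Khot, and Regev~\cite{DGKR05}; see also~\cite[Theorem~5]{GL15}. For every $\gamma>0$, it is NP-hard to distinguish uniform hypergraphs on $M$ vertices that have a vertex cover of size at most $\gamma M$ from those in which every vertex cover has size at least $(1-\gamma)M$.

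\begin{theorem} \label{thm_binary}
For every $\varepsilon>0$, it is NP-hard to approximate the \RBSP{} with discrete uncertainty within a factor of $2-\varepsilon$.
\end{theorem}

\begin{proof}
Let $\El$ be the vertex set of the hypergraph, with all costs equal to~$1$. Apply Lemma~\ref{lem_tests} to the tests $(Q,2M\psi_1)$ for all hyperedges~$Q$, and to the test with the set~$\El$ and the constant function~$M$. In the last scenario, a set~$X$ has costs $M+|X|$. In the scenario of a hyperedge~$Q$, it has costs at most~$M$ if $X\cap Q\ne\emptyset$, and at least $2M$ otherwise. Thus, the objective value is $M+|X|\le2M$ for vertex covers, and at least $2M$ for all other sets. The optimal value is therefore at most $(1+\gamma)M$ in the first case and at least $(2-\gamma)M$ in the second. It remains to choose $\gamma$ small enough.
\end{proof}

\subsection{Interval Uncertainty} \label{sec_bin_interval}

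Intervals do not allow us to design scenarios one by one. We show that they can nevertheless impose many linear inequalities on the leader, provided that these have a special form. We write $z^+=\max\{0,z\}$. For convenience, we allow negative costs in this section. Since exactly $b$ items are selected, they can be removed afterwards by adding a constant to all costs.

\begin{lemma} \label{lem_interval}
Let integers $\lambda_1\le\dots\le\lambda_m$ and $R_1,\dots,R_m$ be given. Let $\El$ be a set of items~$e$, each with an integer cost $c(e)$ and two indices $1\le s(e)\le t(e)\le m$. Define
\[
w_i(e)=\begin{cases}
c(e)-\lambda_i&\text{if } i<s(e),\\
-(\lambda_i-c(e))^+&\text{if } s(e)\le i\le t(e),\\
0&\text{if } i>t(e).
\end{cases}
\]
One can construct in polynomial time an integer~$T$ and an instance of the \RBSP{} with interval uncertainty in which every $X\subseteq\El$ is feasible and has the objective value $T+\max_i(w_i(X)-R_i)$. All numbers are polynomially bounded in $m$, $|\El|$, and the absolute values of the given numbers.
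\end{lemma}

\begin{proof}
We call $[s(e),t(e)]$ the \emph{span} of~$e$. For $i=2,\dots,m$, add an item~$f_i$ with span $[1,i-1]$ and $c(f_i)\le\lambda_1$, and an item~$f'_i$ with span $[i,m]$ and $c(f'_i)\ge\lambda_m$. Their exact costs are fixed below. Let $b$ be the number of items so far. For $i=1,\dots,m$, add $b$ \emph{fillers} with span $[i,m]$ and cost~$\lambda_i$. Let $\Ef$ consist of all items, and give item~$e$ the interval $[4s(e)-1,4t(e)+1]$.

Let $A_i=\{e\mid t(e)<i\}$ and $B_i=\{e\mid s(e)\le i\le t(e)\}$. As in~\cite[Section~4.2]{Hen25a}, the overall solutions that the adversary can enforce for a given~$X$ are exactly the sets~$S$ with
\begin{equation} \label{eq_sandwich}
|S|=b\quad\text{and}\quad X\cup A_i\subseteq S\subseteq X\cup A_i\cup B_i
\end{equation}
for some~$i$. Indeed, to enforce such a set, he gives the items of $S\setminus X$ their lower endpoints, which are less than~$4i$, and the items outside~$S$ their upper endpoints, which are greater than~$4i$. Conversely, let $Y$ be an optimal response in some scenario, and let $i$ be the largest index $s(e)$ with $e\in Y$, or $i=1$ if $Y=\emptyset$. Then $Y\subseteq A_i\cup B_i$. The follower strictly prefers every item of~$A_i$ to an item with $s(e)=i$, and $A_1=\emptyset$. Hence, $A_i\setminus X\subseteq Y$.

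Fix~$i$. Every set~$S$ as in~\eqref{eq_sandwich} has costs $c(S)=b\lambda_i+\sum_{e\in S}(c(e)-\lambda_i)$ at most
\[
V_i(X)=b\lambda_i+\sum_{e\in X\cup A_i}(c(e)-\lambda_i)+\sum_{e\in B_i\setminus X}(c(e)-\lambda_i)^+ .
\]
This bound is attained. Indeed, the set $X\cup A_i\cup\{e\in B_i\mid c(e)>\lambda_i\}$ contains no filler, so it has at most $b$ items, and it can be padded by fillers with span $[i,m]$. The objective value of~$X$ is thus $\max_iV_i(X)$, and a comparison of the summands shows $V_i(X)=V_i(\emptyset)+w_i(X)$.

The items $f_j$ and $f'_j$ contribute $c(f_j)+c(f'_j)-2\lambda_i$ to $V_i(\emptyset)$ if $j\le i$, and nothing if $j>i$. Therefore, $V_i(\emptyset)=C_i+\sum_{j=2}^i(c(f_j)+c(f'_j))$ for polynomially bounded integers~$C_i$ that do not depend on the costs still to be fixed. We choose polynomially bounded integers $c(f_i)\le\lambda_1$ and $c(f'_i)\ge\lambda_m$ whose sum is $(C_{i-1}+R_{i-1})-(C_i+R_i)$. With $T=C_1+R_1$, this gives $V_i(\emptyset)=T-R_i$ for all~$i$.
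\end{proof}

We reduce from \textsc{Numerical Matching with Target Sums}, which is strongly NP-complete~\cite[SP17]{GJ79}. Its input consists of positive integers $\alpha_1\le\dots\le\alpha_q$, $\beta_1\le\dots\le\beta_q$, and $\tau_1,\dots,\tau_q$, where we may assume $\sum_i\alpha_i+\sum_j\beta_j=\sum_k\tau_k$. The question is whether the $\alpha_i$ can be paired with the $\beta_j$ such that the multiset of the $q$ sums is that of the~$\tau_k$.

\begin{theorem} \label{thm_interval}
The \RBSP{} with interval uncertainty is strongly NP-hard. The same holds for discrete uncorrelated uncertainty.
\end{theorem}

\begin{proof}
Let $D$ be the largest of the numbers $\alpha_q+\beta_q,\tau_1,\dots,\tau_q$. Let $\El=\{1,\dots,q\}^2$. For $e=(i,j)$, define
\[
\sigma(e)=\alpha_i+\beta_j,\qquad c(e)=\sigma(e)^2,\qquad s(e)=q+2-i,\qquad t(e)=q+D+j .
\]
Let $\Lambda=q^2D^2+1$, so that $c(\El)\le\Lambda-1$. We apply Lemma~\ref{lem_interval} with $m=2q+D$ indices of three kinds.

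\begin{enumerate}[label=(\roman*)]
\item For $h\in\{1,\dots,q\}$ and $\ell=q+1-h$, let $\lambda_\ell=-\Lambda$ and $R_\ell=(h+1)\Lambda-1$. Then $w_\ell(e)=c(e)+\Lambda$ if $i\le h$, and $w_\ell(e)=0$ otherwise. Thus, $w_\ell(X)\le R_\ell$ says that at most $h$ pairs $(i,j)\in X$ have $i\le h$.

\item For $r\in\{1,\dots,D\}$ and $\ell=q+r$, let $\lambda_\ell=r^2$ and $R_\ell=-\sum_k(r^2-\tau_k^2)^+$. The index~$\ell$ lies in all spans. Thus, $w_\ell(X)\le R_\ell$ says
\[
\sum_{e\in X}(r^2-\sigma(e)^2)^+\ge\sum_{k=1}^q(r^2-\tau_k^2)^+ .
\]

\item For $h\in\{1,\dots,q\}$ and $\ell=q+D+h$, let $\lambda_\ell=\Lambda$ and $R_\ell=-(q-h)\Lambda-1$. Then $w_\ell(e)=c(e)-\Lambda$ if $j\ge h$, and $w_\ell(e)=0$ otherwise. Thus, $w_\ell(X)\le R_\ell$ says that at least $q-h+1$ pairs $(i,j)\in X$ have $j\ge h$.
\end{enumerate}

The values $\lambda_\ell$ are nondecreasing, and all numbers are polynomially bounded in $q$ and~$D$. The optimal value is at most~$T$ if and only if some~$X$ satisfies all of these conditions. The pairs of a solution of the matching problem clearly do.

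Conversely, let $X$ satisfy them. By~(i) for $h=q$ and~(iii) for $h=1$, we have $|X|=q$. By~(i), the $h$-th smallest first coordinate in~$X$, counted with multiplicity, is at least~$h$. By~(iii), the same holds for the second coordinates. Hence,
\begin{equation} \label{eq_sum}
\sum_{e\in X}\sigma(e)\ge\sum_i\alpha_i+\sum_j\beta_j=\sum_k\tau_k .
\end{equation}
If equality holds, then the pairs in~$X$ use exactly the multisets of the $\alpha_i$ and of the~$\beta_j$.

Define positive weights by $\mu_r=\frac{1}{2r-1}-\frac{1}{2r+1}$ for $r<D$ and $\mu_D=\frac{1}{2D-1}$. For all $z\in\{0,\dots,D\}$,
\[
\sum_{r=1}^D\mu_r(r^2-z^2)^+=D-z .
\]
Indeed, both sides vanish for $z=D$, and replacing $z$ by $z-1$ increases the left-hand side by $(2z-1)\sum_{r\ge z}\mu_r=1$. Adding the inequalities~(ii) with these weights therefore gives $\sum_{e\in X}\sigma(e)\le\sum_k\tau_k$. It follows that~\eqref{eq_sum} and all inequalities~(ii) hold with equality. For $r=1,\dots,D$ in turn, the latter equations show that the value $r-1$ occurs equally often among the $\sigma(e)$ with $e\in X$ and among the~$\tau_k$. As $|X|=q$, the same is true for the value~$D$. Thus, $X$ yields a solution of the matching problem.

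Finally, the proof of Lemma~\ref{lem_interval} shows that the adversary only needs the endpoints of the intervals. Replacing each interval by its two endpoints therefore gives an equivalent instance with discrete uncorrelated uncertainty.
\end{proof}

\section{Conclusion} \label{sec_concl}

We have determined how much harder the leader's problem is than the adversary's problem when leader and follower fill one capacity with shared items. For exact solutions, there is a gap: the leader's problem is strongly NP-hard in cases in which the adversary's problem is easy, both for divisible and for indivisible items. For approximate solutions, the two variants differ. With indivisible items of unit size, the loss is exactly the factor~$2$ of~\cite{Hen25a}, unless $\mathrm P=\mathrm{NP}$. With divisible items, it is $1+\varepsilon$ for every uncertainty set, and the price for this accuracy is a factor $(1/\varepsilon)^{\Theta(1/\varepsilon^2)}$ in the running time, assuming Gap-ETH. For a new type of uncertainty set, it thus suffices to study the adversary.

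Some questions remain. Our deterministic algorithm misses the lower bound by a factor of $\log(1/\varepsilon)$ in the exponent. We also do not know whether the degree of the polynomial in Theorem~\ref{thm_polytope} has to depend on~$\varepsilon$. The proof of Theorem~\ref{thm_interval} uses the integrality of the leader's solution, so the exact complexity of the \RCBSP{} with shared items and interval uncertainty is still open.

Finally, Theorem~\ref{thm_two} excludes general followers with several constraints, but its construction depends on a follower who takes more of some item when the leader takes more. This does not happen if the follower completes a basis of a matroid. It would be interesting to know for which matroids the leader's problem can be reduced to the adversary's problem with a constant loss.

\end{document}
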